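\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\vxi}{\underline{\xi}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mM}{\mathbf{M}}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spn}{span}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document} \sloppy

\title{Zero-Free Scalar Alignment for Generic Groupcast Networks: A Graph Sparsity Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider groupcast networks with random linear network coding and algebraically independent transfer functions, in which each destination wants $L$ sources. If the interference graph is acyclic, every source can deliver one symbol in $L+1$ transmissions. We ask what replaces acyclicity when $n$ transmissions are allowed. For precoding vectors with no zero entries, chosen over an extension field, we give a polynomial-time checkable sparsity condition that is necessary for $n$ transmissions and sufficient for $n+1$. It is also sufficient for $n$ when $L$ divides $n-1$. Thus the optimum is determined to within one transmission for every interference graph, and for $L=1$ it is the arboricity plus one. If zero entries are allowed, the problem is NP-hard in general, but we solve it for fully connected networks with $L=1$ and equally many destinations per source. In particular, the known upper bound of $2n-2$ single-stream unicast sessions in $n\geq2$ transmissions is attained.
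\end{abstract}

\section{Introduction}
A network whose nodes forward random linear combinations of their inputs behaves like an interference channel, with transfer functions in the role of channel gains \cite{kotter}. Precoding-based network alignment (PBNA) uses this analogy to manage interference from the sources alone \cite{meng,han}. Das, Banerjee and Vishwanath \cite{dbv} extended PBNA to groupcast sessions, where each destination wants $L$ of the $K$ sources. They introduced the \emph{interference graph} $\cH$, which joins each destination $D_i$ to the set $\cB_i$ of sources that interfere with it.

Their schemes are \emph{scalar}, in that each source sends one symbol per block. The precoding vectors can also be taken \emph{zero-free}, so that each source is active in every transmission. Under non-degeneracy conditions, a block of $L+1$ transmissions suffices when $\cH$ is a forest. Otherwise they use $L+d^*+1$ transmissions, where $d^*$ is the least $d$ such that deleting at most $d$ edges at each destination leaves a forest.

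In this paper, we ask which interference graphs permit such a scheme in $n$ transmissions. An extra transmission gives each destination room for one more interferer, which is the effect that $d^*$ measures. It also gives each source one more free parameter. We show that these parameters can be used to align interference around cycles, essentially up to the limit set by counting them.

\textbf{Related Work:} Schemes that send many symbols per source approach the optimal degrees of freedom as the block length grows \cite{cj}, including under general message demands \cite{ke}. Lower bounds on the required length appear in \cite{lo}. For MIMO channels with unstructured generic matrices, feasibility was related to counting equations and variables in \cite{yetis}. Dimension arguments and rank tests for a differential made this precise in \cite{rll,bct}, and we use both techniques. The achievability theorems of those papers do not cover the diagonal matrices produced by multiple transmissions.

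The closest results for diagonal matrices concern $K$ fully connected unicast sessions with one stream each. Shi, Berry and Honig \cite{sbh} obtained the bound $K\leq2n-2$. Sun and Luo \cite[Thm.~3.1 and Remark~1]{sl} observed that this argument assumes zero-free beamformers. They proved $K\leq2n-1$ without that assumption, and remarked that this can be sharpened to $2n-2$ for $n\geq 2$. Their achievability result in this setting is $K=n$, by time-sharing. We are not aware of an earlier matching achievability result for all $n$, or of one for general interference graphs.

Two of our arguments have precedents in other fields. Specializing a matrix along a decomposition into forests is a method from rigidity theory \cite{whiteley}. Lemma~\ref{lem:torus} is an analogue for tori of Debarre's results on sums and intersections of subvarieties of abelian varieties \cite{debarre}, and subtori play a similar role in \cite{dry}. We prove it directly, in every characteristic.

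\textbf{Main Results:} We assume that the non-zero transfer functions are algebraically independent, that the network coding coefficients are generic, and that precoding may use an extension field. Let $n^*$ be the least length of a zero-free scalar scheme. Let $\nu$ be the least $n\geq L+1$ such that
\begin{equation}\label{eqn:count}
L\sum_{i}\bigl(|\cB_i\cap J|-n+L\bigr)^+\leq(n-1)(|J|-1)
\end{equation}
for every non-empty set $J$ of sources. For $n=L+1$, this says that $\cH$ is a forest. The number $\nu$ is computable in polynomial time, and our main result is that
\[
\nu\leq n^*\leq\nu+1
\]
for every $L$ and every interference graph. We have $n^*=\nu$ whenever $L$ divides $\nu-1$. In particular, if $L=1$, then $n^*-1$ is the arboricity of $\cH$, i.e., the least number of forests that cover it.

Suppose further that every source reaches every destination and is wanted by exactly $\rho\geq1$ of them. For $K\geq(\rho+1)(L-1)+2$, we prove that $n^*=\lceil(\rho K+2)/(\rho+1)\rceil$. For fixed $L$ and $\rho$, the sum rate thus tends to $1+1/\rho$ as $K$ grows, while that of \cite{dbv} tends to one. When $L=1$, this length is optimal even if zero entries are allowed. The case $\rho=1$ closes the factor-two gap of \cite{sl} for single-antenna channels. On arbitrary graphs, allowing zero entries makes the problem NP-hard.

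Section~\ref{sec:sysmodel} sets up the model, Section~\ref{sec:results} contains the results and their proofs, and Section~\ref{sec:conclusion} lists what remains open.

\section{System Model and Preliminaries}\label{sec:sysmodel}
{\em Notation:} We write $x^+=\max(x,0)$, $\one$ for an all-ones vector and $\circ$ for the entrywise product. The algebraic closure of $\bF_q$ is $\bF$. Our proofs work over any algebraically closed field, so they also apply to complex wireless channels. Topological terms refer to the Zariski topology, and a property is \emph{generic} if it holds on a non-empty open set. A \emph{torus} is a group isomorphic to $(\bF^*)^N$. Its subtori correspond to the subspaces of $\bQ^N$: a subspace gives the subtorus of the same dimension generated by the points $\lambda^\omega=(\lambda^{\omega_1},\ldots,\lambda^{\omega_N})$, where $\lambda\in\bF^*$ and $\omega$ is an integer vector of the subspace.

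\textbf{System Model:} As in \cite{dbv}, a directed acyclic network has sources $S_1,\ldots,S_K$ and destinations $D_1,\ldots,D_M$, with mincut at most one between each source and each destination. We identify sources with their indices. When the sources send $x_1,\ldots,x_K$, destination $D_i$ receives $\sum_jm_{ij}(\vxi)x_j$, where the transfer functions $m_{ij}$ are polynomials in the coding coefficients $\vxi$. It wants a set $\cA_i$ of $L$ sources, all with $m_{ij}\not\equiv0$. The other sources with $m_{ij}\not\equiv0$ form $\cB_i$, and we assume $b_i:=|\cB_i|\geq1$.

Throughout, \emph{the non-zero $m_{ij}$ are assumed algebraically independent over $\bF$}. Every choice of the sets $\cA_i,\cB_i$ arises from such a network, for example one with a direct link for each connected pair.

\textbf{Interference Alignment:} We use $n$ transmissions with coefficients $\vxi^{(1)},\ldots,\vxi^{(n)}$. The values $m_{ij}(\vxi^{(k)})$ of the non-zero transfer functions are called \emph{gains}, and they form $n\times n$ diagonal matrices $\mM_{ij}$. A \emph{scalar scheme} of length $n$ consists of vectors $\vv_1,\ldots,\vv_K\in\bF^n$ for which the spaces
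\begin{align*}
\cU_i&=\spn\{\mM_{ij}\vv_j:j\in\cA_i\},\\
\cW_i&=\spn\{\mM_{ij}\vv_j:j\in\cB_i\}
\end{align*}
satisfy $\dim\cU_i=L$ and $\cU_i\cap\cW_i=0$ for all $i$. It gives a rate of $1/n$ per source. The scheme is \emph{zero-free} if no $\vv_j$ has a zero entry. We call $n$ \emph{feasible} if a zero-free scalar scheme of length $n$ exists for generic gains, and we let $n^*$ be the least feasible length. Clearly $n^*\geq L+1$.

The gains admitting a scheme of either kind form a constructible set, so either this set or its complement is generic. By algebraic independence, generic coefficients give generic gains. Suppose the coefficients are drawn uniformly from $\bF_q$, in a fixed characteristic. The Schwartz--Zippel lemma then shows that a zero-free scheme exists with probability $1-O(1/q)$ if $n$ is feasible, and $O(1/q)$ otherwise. As in \cite{han}, the coefficients are not tuned to help alignment. The precoders may lie in a finite extension of $\bF_q$. This costs no rate, since an extension symbol can be sent as a packet of $\bF_q$-symbols coded with the same coefficients.

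We now restate feasibility geometrically. Fix $n\geq L+1$ and put $r=n-L$. A scheme must have $\dim\cW_i\leq r$ for all $i$. Conversely, suppose zero-free vectors satisfy these inequalities, which involve only the interfering gains. As the desired gains vary, the vectors $\mM_{ij}\vv_j$ with $j\in\cA_i$ range independently over $\bF^n$. Generic desired gains therefore give a scheme.

Let $T=(\bF^*)^{n\times K}$, with the entrywise product. Let $Z_i\subseteq T$ consist of the matrices whose columns in $\cB_i$ have rank at most $r$. By the standard facts on determinantal varieties, $Z_i$ is closed and irreducible, with codimension $L(b_i-r)^+$. Define $\Phi:T\times\prod_iZ_i\to T^M$ by
\begin{equation}\label{eqn:phi}
\Phi(v,z_1,\ldots,z_M)=(z_1v^{-1},\ldots,z_Mv^{-1}),
\end{equation}
and let $X$ be the closure of its image. Here $v$ holds the precoders, and the columns of $z_iv^{-1}$ in $\cB_i$ hold the interfering gains at $D_i$. Its other columns are unconstrained. Thus \emph{$n$ is feasible if and only if $X=T^M$}.

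\textbf{Interference Graph:} The graph $\cH$ is bipartite, with a node for each source and each destination, and with edge set $\cF=\{(i,j):j\in\cB_i\}$. For a set $\cF'$ of edges of any graph, $\rk(\cF')$ denotes the size of a largest forest in $\cF'$. We call $\cH$ \emph{$n$-sparse} if \eqref{eqn:count} holds for all non-empty $J$. This property is preserved when $n$ increases, and it holds for $n=K$.

\section{Results for Achievable Rates}\label{sec:results}
We begin with the converse, which is a dimension count. Let $R\subseteq T$ be the subtorus of rank-one matrices. Multiplication by $R$ rescales rows and columns, so it preserves every $Z_i$.

\begin{thm}\label{thm:converse}
If $n$ is feasible, then $\cH$ is $n$-sparse.
\end{thm}
\begin{proof}
The group $R$ has dimension $n+K-1$. It acts freely on each fiber of $\Phi$, by multiplying $v$ and all the $z_i$. Hence $X=T^M$ implies
\[
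M\dim T\leq\dim T+\sum_i\dim Z_i-(n+K-1),
\]
that is, $\sum_i\codim Z_i\leq(n-1)(K-1)$. This is \eqref{eqn:count} for the set of all sources. The rank constraints stay solvable when the sources outside $J$ are deleted, so the same argument applies to every non-empty $J$.
\end{proof}

To connect sparsity with the forests of \cite{dbv}, we use the matroid union theorem \cite[Ch.~42]{schrijver}. It states that a set can be partitioned into independent sets of given matroids, one for each matroid, if and only if the size of every subset is at most the sum of its ranks.

\begin{lem}\label{lem:forests}
Let $f\geq1$ and $h\geq0$ be integers. One can delete at most $h$ edges at each destination and partition the rest of $\cF$ into $f$ forests if and only if
\begin{equation}\label{eqn:forests}
\sum_i(|\cB_i\cap J|-f-h)^+\leq f(|J|-1)
\end{equation}
for every non-empty set $J$ of sources.
\end{lem}
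\begin{proof}
Given such a partition and a set $J$, let $Y$ be the set of destinations with a positive term in \eqref{eqn:forests}. At most $f(|J|+|Y|-1)+h|Y|$ edges join $J$ to $Y$, which gives \eqref{eqn:forests}.

Conversely, by matroid union it suffices to show that
\[
|\cF'|\leq f\rk(\cF')+\sum_i\min(h,\deg_{\cF'}D_i)
\]
for all $\cF'\subseteq\cF$. Removing all edges at a destination of degree at most $h$ lowers the right side at least as much as the left. Both sides are also additive over components. So we may assume that $\cF'$ is connected, with source set $J$ and destination set $Y$, and that all degrees in $Y$ exceed $h$. Then \eqref{eqn:forests} gives $|\cF'|\leq f(|J|-1)+(f+h)|Y|=f\rk(\cF')+h|Y|$.
\end{proof}

Taking $f=1$ shows that the length $L+d^*+1$ of \cite{dbv} is obtained from the definition of $\nu$ by replacing the factor $n-1$ in \eqref{eqn:count} with $L$. The next result makes use of several forests.

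\begin{thm}\label{thm:divisible}
For $n=fL+1$ with $f\geq1$ an integer, the following are equivalent:
\begin{enumerate}
\item[(a)] $n$ is feasible;
\item[(b)] $\cH$ is $n$-sparse;
\item[(c)] after deleting at most $(f-1)(L-1)$ suitable edges at each destination, $\cH$ is a union of $f$ forests.
\end{enumerate}
In particular, for $L=1$, $n^*$ is the arboricity of $\cH$ plus one.
\end{thm}
\begin{proof}
Put $h=(f-1)(L-1)$, so that $r=f+h$. Theorem~\ref{thm:converse} gives (a)$\Rightarrow$(b), and Lemma~\ref{lem:forests} gives (b)$\Leftrightarrow$(c). Assume (c), with disjoint forests $\cF_1,\ldots,\cF_f$. We find a smooth point at which the differential of $\Phi$ is surjective, which implies $X=T^M$. Destinations with $b_i\leq r$ have $Z_i=T$ and can be ignored.

For each remaining $i$, group the sources in $\cB_i$ by the forest that joins them to $D_i$, giving each deleted edge a group of its own. There are at most $f+h=r$ groups. Split them further into exactly $r$ non-empty classes $Q_{i1},\ldots,Q_{ir}$. Label each class with the index of its forest, and label the singletons of deleted edges arbitrarily.

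Fix an $L$-dimensional space $U\subseteq\bF^n$ whose generator matrix has all its maximal minors non-zero, and let $W=U^\perp$. For a set $Q$ of coordinates, let $E(Q)$ be the space of vectors supported in $Q$ whose entries sum to zero.

Suppose $\vw_{i1},\ldots,\vw_{ir}$ is a zero-free basis of $W$. Choose $z_i\in Z_i$ with column $j$ equal to $\vw_{ic}$ for $j\in Q_{ic}$. These columns have rank exactly $r$, so $z_i$ is a smooth point. Their left kernel is $U$ and their right kernel is $\bigoplus_cE(Q_{ic})$. The annihilator of the tangent space of a determinantal variety at such a point is the tensor product of the two kernels. If we write tangent vectors as $z_i\circ y$, this annihilator becomes
\[
N_i=\bigoplus_c(\vw_{ic}\circ U)\otimes E(Q_{ic})\subseteq\bF^n\otimes\bF^K.
\]
In these logarithmic coordinates, the differential of $\Phi$ is $(x,(y_i)_i)\mapsto(y_i-x)_i$. It is surjective exactly when the sum of the $N_i$ is direct. It therefore suffices that the linear map
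\[
\Psi:\bigoplus_{i,c}U\otimes E(Q_{ic})\to\bF^n\otimes\bF^K,
\]
given by $\vu\otimes\mathbf a\mapsto(\vw_{ic}\circ\vu)\otimes\mathbf a$ on the summand $(i,c)$, is injective. The map $\Psi$ is defined for arbitrary $\vw_{ic}\in W$, and its injectivity is an open condition on them.

Number the transmissions $0,1,\ldots,fL$, and for $1\leq s\leq f$ let $I_s=\{0\}\cup\{(s-1)L+1,\ldots,sL\}$. By the choice of $U$, some $\vw^{(s)}\in W$ has support exactly $I_s$, and $\vu\mapsto\vw^{(s)}\circ\vu$ is an isomorphism from $U$ to $E(I_s)$. Set $\vw_{ic}=\vw^{(s)}$ whenever $Q_{ic}$ has label $s$.

The spaces $E(I_s)$ are independent. For fixed $s$, so are the spaces $E(Q_{ic})$ with label $s$. Indeed, a relation among them assigns weights to the edges of $\cF_s$ with sum zero at every node, and on a forest all such weights vanish. Thus $\Psi$ is injective for this choice, and hence for generic $\vw_{ic}\in W$. A generic choice gives a basis of $W$ for every $i$, and it is zero-free because the sets $I_s$ cover all transmissions. This proves (a).
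\end{proof}

The gain over edge deletion alone can be unbounded. For example, take $K\geq4$ unicast sessions in which $D_1$ and $D_2$ hear all sources, while the other destinations suffer interference only from $S_1$. Then $\cH$ is the complete bipartite graph on $2$ and $K-2$ nodes with trees attached. Here $d^*=\lceil(K-3)/2\rceil$, whereas $n^*=3$.

When $L$ does not divide $n-1$, the transmissions cannot be divided among forests in this way. We instead show that any failure of alignment is accounted for by a subtorus, and then use symmetry to find its form.

\begin{lem}\label{lem:torus}
Let $Z_1,\ldots,Z_M$ be closed irreducible subvarieties of any torus $T$, and let $X$ be the closure of the image of \eqref{eqn:phi}. Let $G$ be the largest subtorus of $T$ whose Cartesian power $G^M$ preserves $X$. Then
\begin{equation}\label{eqn:torus}
\codim X=\sum_i\codim\overline{GZ_i}-\codim G.
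\end{equation}
\end{lem}
\begin{proof}
The product of two subtori with the stated property has it too, so $G$ exists. Enlarging the algebraically closed field changes neither $G$ nor any dimension, so we may take $\bF$ uncountable.

Replace $T$ by $T/G$ and each $Z_i$ by the closure of its image. The old $X$ is the full preimage of the new one. Hence all terms of \eqref{eqn:torus} are unchanged, and the new $G$ is trivial. The claim now says that $X$ has the same dimension as the domain of $\Phi$.

Suppose it does not. Then for every $x=(x_i)_i$ in the image of $\Phi$, the fiber
\[
\{v\in T:x_iv\in Z_i\text{ for all }i\}
\]
contains an irreducible curve. Some coordinate of $T$ is non-constant on this curve, and so has a zero on its smooth projective model. Expanding at that zero gives a point $v(t)$ of the fiber over the Laurent series field $\bF((t))$, of the form
\[
v(t)=t^\omega(v_0+O(t)),
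\]
where $v_0\in T$ and $\omega$ is a non-zero integer vector.

Take any $\lambda_1,\ldots,\lambda_M\in\bF^*$. The substitution $t\mapsto\lambda_it$ fixes $\bF$, so $x_iv(\lambda_it)$ still satisfies the equations of $Z_i$. Consequently
\[
\bigl(x_i\,v(\lambda_it)\,v(t)^{-1}\bigr)_{i=1}^M
\]
satisfies the equations of $X$. Its coordinates are power series with non-zero constant terms. Setting $t=0$ gives $(x_i\lambda_i^\omega)_i\in X$.

Let $G_\omega=\{\lambda^\omega:\lambda\in\bF^*\}$. We have shown that the image of $\Phi$, which contains a dense open subset of $X$, is covered by the countably many closed sets
\[
X_\omega=\{x\in X:G_\omega^Mx\subseteq X\},\qquad\omega\neq0.
\]
An irreducible variety over an uncountable algebraically closed field is not a countable union of proper closed subsets. So $X_\omega=X$ for some $\omega\neq0$, which contradicts the triviality of $G$.
\end{proof}

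This leads to our main achievability result.

\begin{thm}\label{thm:main}
A length $n\geq L+1$ is feasible if, with $r=n-L$,
\begin{equation}\label{eqn:suff}
L\sum_i\bigl(\min(|\cB_i\cap J|,b_i-1)-r+1\bigr)^+\leq(n-1)|J|
\end{equation}
for every set $J$ of sources. Consequently, $\nu\leq n^*\leq\nu+1$.
\end{thm}
\begin{proof}
We apply Lemma~\ref{lem:torus} to the varieties $Z_i$ of Section~\ref{sec:sysmodel}, and first determine the form of $G$. Since $R$ preserves each $Z_i$, we have $R\subseteq G$. Permuting the $n$ rows also preserves each $Z_i$, and hence preserves $X$ and $G$. So $G$ corresponds to a subspace of $\bQ^n\otimes\bQ^K$ that contains $\one\otimes\bQ^K+\bQ^n\otimes\one$ and is invariant under row permutations.

The representation $V=\bQ^n/\bQ\one$ of the symmetric group is absolutely irreducible. Hence the invariant subspaces of $V\otimes\bQ^K$ are the spaces $V\otimes\Lambda$ with $\Lambda\subseteq\bQ^K$. The subspace of $G$ is therefore
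\[
\one\otimes\bQ^K+\bQ^n\otimes\Lambda
\]
for some $\Lambda$ containing $\one$, and
\begin{equation}\label{eqn:G}
\codim G=(n-1)(K-\dim\Lambda).
\end{equation}
If $\Theta\subseteq(\bF^*)^K$ is the subtorus of $\Lambda$, then $G$ contains every matrix whose rows lie in $\Theta$.

Let $s_i\geq1$ be the dimension of the projection of $\Lambda$ to the coordinates in $\cB_i$. We claim that
\begin{equation}\label{eqn:GZ}
\codim\overline{GZ_i}\leq L(b_i-s_i-r+1)^+.
\end{equation}
This is clear if $b_i\leq r$. Otherwise put $b'=\min(b_i,r+s_i-1)$, so that $b'\geq\max(r,s_i)$. Choose $\cB'\subseteq\cB_i$ of size $b'$ such that the projection of $\Lambda$ to $\cB'$ still has dimension $s_i$. The projection $\Theta'$ of $\Theta$ to $\cB'$ is an $s_i$-dimensional torus containing $\bF^*\one$. Its tangent space at $\one$ thus has dimension $s_i$ and contains $\one$.

Since $b'-s_i\leq r-1$, there is an $r$-dimensional space $P\subseteq\bF^{\cB'}$ that contains $\one$ and spans $\bF^{\cB'}$ together with this tangent space. The multiplication map $\Theta'\times P\to\bF^{\cB'}$ has surjective differential at $(\one,\one)$, so its image contains a dense open set. Applying this to each row, we can write a generic $n\times b'$ matrix as $g'\circ w$, where $g'$ consists of the columns in $\cB'$ of some $g\in G$, and $w$ is zero-free with all rows in $P$.

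The columns of $w$ lie in an $r$-dimensional space $W$. We can complete $w$ to a point of $Z_i$ by taking any zero-free vectors of $W$ as the columns in $\cB_i\setminus\cB'$, and any zero-free vectors as the columns outside $\cB_i$. Multiplying these completions by $g$, we see that $GZ_i$ projects dominantly to the columns in $\cB'$, with generic fibers of dimension at least $r(b_i-b')+n(K-b_i)$. Its codimension is then at most $L(b_i-b')$, which is \eqref{eqn:GZ}.

Now choose a set of $\dim\Lambda$ coordinates onto which $\Lambda$ projects isomorphically, and let $J$ be its complement. Then $s_i\geq|\cB_i\setminus J|$, and so
\[
b_i-s_i\leq\min(|\cB_i\cap J|,b_i-1).
\]
By \eqref{eqn:G}, $\codim G=(n-1)|J|$. Combining \eqref{eqn:torus}, \eqref{eqn:GZ} and \eqref{eqn:suff} gives $\codim X\leq0$, so $n$ is feasible.

Finally, take $n=\nu+1$, so that $r-1=\nu-L$. The left side of \eqref{eqn:suff} vanishes for $J=\emptyset$. For other $J$, it is at most $(\nu-1)(|J|-1)$ because $\cH$ is $\nu$-sparse. Hence $n^*\leq\nu+1$, and Theorem~\ref{thm:converse} gives $n^*\geq\nu$.
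\end{proof}

Condition \eqref{eqn:suff} can also yield the exact optimum without any divisibility assumption. We call a network \emph{fully connected} if all its transfer functions are non-zero, and \emph{$\rho$-regular} if every source is wanted by exactly $\rho\geq1$ destinations.

\begin{thm}\label{thm:full}
For a fully connected $\rho$-regular network with $K\geq(\rho+1)(L-1)+2$,
\begin{equation}\label{eqn:full}
n^*=\nu=\left\lceil\frac{\rho K+2}{\rho+1}\right\rceil.
\end{equation}
\end{thm}
\begin{proof}
Here $LM=\rho K$ and every $b_i$ equals $b=K-L$. For the set of all sources, \eqref{eqn:count} gives $\rho K(K-n)\leq(n-1)(K-1)$. Thus $\rho(K-n)<n-1$, and by integrality $\rho(K-n)\leq n-2$. So $\nu$ is at least the right side of \eqref{eqn:full}.

Now let $n$ equal that right side, and put $e=K-n=b-r$. Then $e=\lfloor(K-2)/(\rho+1)\rfloor\geq L-1$, and therefore
\[
L-1\leq\rho e\leq n-2\leq b-1.
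\]
In particular $n\geq L+1$. If $e=0$, all terms on the left of \eqref{eqn:suff} vanish. Otherwise $b\geq2$, and convexity gives $(x-r+1)^+\leq ex/(b-1)$ for $0\leq x\leq b-1$. Also, $L\sum_i|\cB_i\cap J|=L(M-\rho)|J|=\rho b|J|$. The left side of \eqref{eqn:suff} is thus at most
\[
\frac{\rho eb}{b-1}|J|\leq(\rho e+1)|J|\leq(n-1)|J|,
\]
and $n$ is feasible by Theorem~\ref{thm:main}.
\end{proof}

For comparison, \eqref{eqn:forests} with $f=1$ shows that the length $n=L+d^*+1$ satisfies $M(K-n)\leq K-1$ on these networks. Edge deletion alone therefore saves fewer than $L/\rho$ transmissions over time-sharing, while \eqref{eqn:full} saves about $K/(\rho+1)$.

The achievability results above remain valid when zero entries are permitted, but the converse need not. A zero lets a source stay silent, which can remove an interference constraint altogether. We next show that this does not help in the setting of Theorem~\ref{thm:full} when $L=1$. For $\rho=1$, the bound is that of \cite{sbh,sl}.

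\begin{thm}\label{thm:zeros}
In a fully connected $\rho$-regular network with $L=1$ and $K\geq2$, the least length at which a scalar scheme exists for generic gains is given by \eqref{eqn:full}, even if zero entries are allowed.
\end{thm}
\begin{proof}
Only the lower bound needs proof, and clearly $n\geq2$. Let $\Delta$ be the set of desired pairs $(i,j)$. A scheme provides decoders $\vu_i\in\bF^n$ such that $\vu_i^T\mM_{ij}\vv_j$ is non-zero exactly for $(i,j)\in\Delta$. There are finitely many choices of supports for the $\vu_i$ and $\vv_j$, so one choice works for generic gains. Fix it, and let
\[
\Omega_k=\{(i,j):u_{ik}v_{jk}\neq0\},\qquad\Omega=\bigcup_{k=1}^n\Omega_k.
\]
Each $\Omega_k$ is the edge set of a complete bipartite graph, and $\Delta\subseteq\Omega$. We first show that every $\cF'\subseteq\Omega$ satisfies
\begin{equation}\label{eqn:support}
|\cF'\setminus\Delta|+\rk(\cF')\leq\sum_k\rk(\cF'\cap\Omega_k).
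\end{equation}
Consider the arrays $y_{ijk}=u_{ik}v_{jk}$, indexed by $k$ and $(i,j)\in\cF'\cap\Omega_k$. As the vectors vary with the fixed supports, these arrays form a torus. Its dimension is the right side of \eqref{eqn:support}, since the incidence matrix of a bipartite graph has rank $\rk$. For a fixed array, the pairs in $\cF'\setminus\Delta$ impose non-trivial linear equations on disjoint sets of gains. For fixed gains, the solutions are preserved by the subtorus of arrays $y_{ijk}=\alpha_i\beta_j$, which has dimension $\rk(\cF')$. Solutions exist for generic gains, so comparing dimensions gives \eqref{eqn:support}.

We now average \eqref{eqn:support} with suitable weights. Call a non-negative weighting of $\Omega$ \emph{balanced} if it sums to $1$ at each destination and to $\rho$ at each source. The indicator of $\Delta$ is balanced. Let $\Omega'\supseteq\Delta$ be the union of the supports of all balanced weightings. By averaging, some balanced weighting has support exactly $\Omega'$. The matrix scaling theorem \cite{menon} states that in this case there is a balanced weighting of the form $w_{ij}=p_iq_j>0$ on $\Omega'$, and zero elsewhere.

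Each $\Omega'_k=\Omega'\cap\Omega_k$ is again complete bipartite. Indeed, if it contains $(i,j)$ and $(i',j')$, we can shift a little weight from these pairs to $(i,j')$ and $(i',j)$ and stay balanced.

Let $\mu(\cF')$ be the largest $w$-weight of a forest in $\cF'$. By the greedy algorithm, $\mu(\cF')=\int_0^\infty\rk\{e\in\cF':w_e>t\}\,dt$. Applying \eqref{eqn:support} to $\{e:w_e>t\}$ and integrating gives
\begin{equation}\label{eqn:weighted}
\rho K-w(\Delta)+\mu(\Omega')\leq\sum_k\mu(\Omega'_k).
\end{equation}
If $\Omega'_k$ is non-empty, let $a_k>0$ be the weight of a heaviest edge in it. Because the weights are products, the edges meeting this edge contain a spanning forest of every level set of $\Omega'_k$. Hence $\mu(\Omega'_k)\leq1+\rho-a_k$. This also holds for empty $\Omega'_k$ if we put $a_k=1$.

Finally, fix $(i,j)\in\Delta$. The set $\Delta$ together with all edges of $\Omega'$ at $D_i$ is a forest, so $\mu(\Omega')\geq w(\Delta)+1-w_{ij}$. The pair $(i,j)$ lies in some $\Omega'_k$ and $n\geq2$, so $\sum_ka_k>w_{ij}$. Substituting in \eqref{eqn:weighted} yields $\rho K+1<(\rho+1)n$, as required.
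\end{proof}

Thus $n\geq2$ generic transmissions support exactly $2n-2$ fully connected single-stream unicast sessions. On arbitrary graphs, zero entries bring in graph coloring, so there is no polynomial-time criterion like that of Theorem~\ref{thm:divisible} unless $\mathrm P=\mathrm{NP}$.

\begin{thm}\label{thm:hard}
If zero entries are allowed, it is NP-hard to decide whether a scalar scheme of length $3$ exists for generic gains, even for $L=1$.
\end{thm}
\begin{proof}
We reduce from $3$-colorability of a graph $\Gamma$ without isolated vertices. Create $15$ sources for each vertex, $K$ in all. For each source at a vertex $a$, create $3K+1$ destinations that want it and suffer interference from exactly the sources at the neighbors of $a$. A $3$-coloring gives a scheme in which each source uses only the transmission indexed by its color.

Conversely, fix supports of the $\vv_j$ that work for generic gains. Call a source \emph{blocked} if a generic vector with its support lies in the span of independently chosen generic vectors with the supports of its interferers. Suppose some source is blocked. For fixed precoders, decoding at each of its $3K+1$ destinations then confines the gains of that destination to a proper closed set. The precoders have at most $3K$ parameters, so schemes cannot exist for generic gains. Hence no source is blocked.

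There are seven non-empty supports, so three sources at each vertex $a$ share a support $\sigma(a)$. Three generic vectors with this support span $\bF^{\sigma(a)}$. Since no source is blocked, $\sigma(a)$ has an element that lies in no $\sigma(a')$ with $a'$ adjacent to $a$. Choosing such an element for each $a$ properly colors $\Gamma$.
\end{proof}

It remains to compute $\nu$. A convex function of $|\cB_i\cap J|$ is supermodular in $J$, so the right side of \eqref{eqn:count} minus the left side is submodular. For each source $j$, this difference can be minimized over the sets containing $j$ in polynomial time \cite[Ch.~45]{schrijver}. The graph is $n$-sparse exactly when all $K$ minima are non-negative, and testing $n=L+1,\ldots,K$ gives $\nu$. The same procedure applied to \eqref{eqn:forests} gives $d^*$. It computes block lengths only, and we make no claim about the complexity of finding the precoders.

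\section{Conclusion}\label{sec:conclusion}
Acyclicity of the interference graph is the first of a family of sparsity conditions, one for each block length. For generic coefficients and algebraically independent transfer functions, these conditions determine the shortest zero-free scalar scheme to within one transmission, and exactly in the cases covered by Theorems~\ref{thm:divisible} and~\ref{thm:full}. We do not know whether $n^*=\nu+1$ ever occurs. We also leave open whether Theorem~\ref{thm:zeros} extends to $L>1$, and how algebraic relations among the transfer functions change the count.

\begin{thebibliography}{99}
\bibitem{kotter} R.~Koetter and M.~M\'edard, ``An algebraic approach to network coding,'' \emph{IEEE/ACM Trans. Netw.}, vol.~11, 2003.
\bibitem{meng} C.~Meng, A.~K. Das, A.~Ramakrishnan, S.~A. Jafar, A.~Markopoulou, and S.~Vishwanath, ``Precoding-based network alignment for three unicast sessions,'' arXiv:1305.0868.
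\bibitem{han} J.~Han, C.-C. Wang, and N.~B. Shroff, ``Graph-theoretic characterization of the feasibility of the precoding-based 3-unicast interference alignment scheme,'' arXiv:1305.0503.
\bibitem{dbv} A.~K. Das, S.~Banerjee, and S.~Vishwanath, ``Linear network coding for multiple groupcast sessions: An interference alignment approach,'' arXiv:1402.0648.
\bibitem{cj} V.~R. Cadambe and S.~A. Jafar, ``Interference alignment and degrees of freedom of the $K$-user interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{ke} L.~Ke, A.~Ramamoorthy, Z.~Wang, and H.~Yin, ``Degrees of freedom region for an interference network with general message demands,'' arXiv:1101.3068.
\bibitem{lo} C.~T. Li and A.~\"Ozg\"ur, ``Channel diversity needed for vector space interference alignment,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{yetis} C.~M. Yetis, S.~A. Jafar, and A.~H. Kayran, ``Feasibility conditions for interference alignment,'' arXiv:0904.4526.
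\bibitem{rll} M.~Razaviyayn, G.~Lyubeznik, and Z.-Q. Luo, ``On the degrees of freedom achievable through interference alignment in a MIMO interference channel,'' arXiv:1104.0992.
\bibitem{bct} G.~Bresler, D.~Cartwright, and D.~Tse, ``Interference alignment for the MIMO interference channel,'' arXiv:1303.5678.
\bibitem{sbh} C.~Shi, R.~A. Berry, and M.~L. Honig, ``Interference alignment in multi-carrier interference networks,'' in \emph{Proc. IEEE ISIT}, 2011.
\bibitem{sl} R.~Sun and Z.-Q. Luo, ``Interference alignment using finite and dependent channel extensions: The single beam case,'' arXiv:1307.6125.
\bibitem{whiteley} W.~Whiteley, ``The union of matroids and the rigidity of frameworks,'' \emph{SIAM J. Discrete Math.}, vol.~1, 1988.
\bibitem{debarre} O.~Debarre, ``Fulton--Hansen and Barth--Lefschetz theorems for subvarieties of abelian varieties,'' \emph{J. Reine Angew. Math.}, vol.~467, 1995.
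\bibitem{dry} J.~Draisma, J.~Rau, and C.~H. Yuen, ``The dimension of an amoeba,'' \emph{Bull. London Math. Soc.}, vol.~52, 2020.
\bibitem{schrijver} A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{menon} M.~V. Menon, ``Matrix links, an extremization problem, and the reduction of a non-negative matrix to one with prescribed row and column sums,'' \emph{Canad. J. Math.}, vol.~20, 1968.
\end{thebibliography}
\end{document}
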